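# On the least conservative tractable solutions to linear least squares problems with data uncertainty and implementation errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study full-rank least squares problems whose data are uncertain and whose solution is implemented with an error bounded in the Euclidean norm. A method is α-conservative if the residual it guarantees is no larger than the optimal worst-case residual for data uncertainty α times as large. We determine the infimum of the levels α attainable in polynomial time. Assuming P ≠ NP, it is $\sqrt{\pi/2}$ for row-wise Euclidean uncertainty and $\pi/2$ for intervals of equal radii. Assuming the Exponential Time Hypothesis, it is a Gaussian constant $\kappa_*\approx2.0966$ for intervals of arbitrary radii, which exceeds the matrix cube constant $\pi/2$. The algorithms are deterministic and need no hypothesis. We also show that the semidefinite approximations of Pınar and Arıkan for these models have unbounded conservativeness, and we give a semidefinite program of level below 3.67 for interval uncertainty.

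*AMS classification:* 65F20; 90C17; 90C22; 68Q17

*Keywords:* Least squares; Implementation errors; Robust counterpart; Matrix cube; Hardness of approximation

## 1. Introduction

The subject of this paper is the robust least squares problem

$$\mathrm{OPT}_\rho=\min_x F_\rho(x),\qquad F_\rho(x)=\max_{\|\Delta x\|\le\epsilon,\ (\Delta A,\Delta b)\in\rho\,\mathscr U}\|(A+\Delta A)(x+\Delta x)-(b+\Delta b)\|. \tag{1}$$

Here $A\in\mathbb R^{m\times n}$ has full column rank, $m>n$, $\epsilon>0$, and all data are rational. The vector $\Delta x$ is an implementation error, and $\rho$ scales the data uncertainty. Problem (1) was introduced by Pınar and Arıkan [21], who approximated it by semidefinite programs (SDPs). We ask how much conservativeness a polynomial-time method for (1) must have.

Either source of error alone is tractable for the sets $\mathscr U$ considered here. See [12,13] for data uncertainty and [6,19] for implementation errors. If $x=0$ and $b=\Delta b=0$, evaluating (1) amounts to bounding the spectral norm of an uncertain matrix. The matrix cube theorems of Ben-Tal, Nemirovski and Roos [7,8] do this with level $\pi/2$, whatever the interval radii are. They have been extended to norms defined by origin-symmetric ellitopes [4,18]. The ball around a general $x$ is not origin-symmetric, and we know of no dimension-free guarantee for (1) with interval or row-wise uncertainty. We leave aside the Frobenius norm model of [21]. Its inner maximization is a quadratic program with three ball constraints, to which Bienstock's polynomial algorithm [10] applies.

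Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define $a_*\approx1.1228$ and $\kappa_*$ by

$$2\Phi(a_*)-a_*\varphi(a_*)=\tfrac32,\qquad \kappa_*=\frac1{2a_*\varphi(a_*)}\approx2.0966 .$$

Our main results are Theorems 2 and 5. Every fixed level above the number $\kappa$ in the table is attainable in polynomial time. Under the hypothesis shown, no level below it is.

| Uncertainty | $\kappa$ | Hypothesis for the lower bound |
|---|---|---|
| Row-wise Euclidean | $\sqrt{\pi/2}$ | P ≠ NP |
| Intervals with a rank-one matrix of radii, e.g., equal radii | $\pi/2$ | P ≠ NP |
| Intervals with arbitrary radii | $\kappa_*$ | Exponential Time Hypothesis (ETH) |

Only the data uncertainty is enlarged in these statements, and $\epsilon$ is kept fixed. The first two lower bounds follow readily from known hardness results [9,11]. The main contributions are the three upper bounds, the Gaussian inequality that produces $\kappa_*$, and the third lower bound.

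Section 2 contains the approximations, including the failure of those in [21] and an explicit replacement. Section 3 contains the lower bounds.

Concerning notation, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_*$ is the nuclear norm. Quadratic forms are identified with symmetric matrices. For a random vector, $\|X\|_{L^2}^2=\mathbb E\|X\|^2$, and $g$ denotes a standard normal variable or vector. The letter $C$ denotes absolute constants that may change from line to line.

## 2. Approximate robust counterparts

Put $M=(A,-b)$ and write the perturbations as $\Delta=(\Delta A,-\Delta b)$. We consider two models.

1. *Interval uncertainty:* $|\Delta_{ij}|\le R_{ij}$ for a given nonnegative matrix $R$.
2. *Row-wise uncertainty:* the $i$th row of $\Delta A$ has norm at most $\gamma_i$, and $\|\Delta b\|\le\epsilon_b$.

Section 2.2 of [21] has equal radii and is written with intervals centered at zero. We center them at the nominal data, as in the rest of that paper. In the row-wise model $\epsilon_b$ merely adds $\rho\epsilon_b$ to $F_\rho$, so we take $\epsilon_b=0$.

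**Definition 1.** An algorithm is *α-conservative* if, given an instance, $\rho$ and $\tau>0$, it returns $(x,t)$ with

$$F_\rho(x)\le t\le \mathrm{OPT}_{\alpha\rho}+\tau .$$

It is *polynomial* if its running time is polynomial in the input size and $\log(1/\tau)$.

Solving an α-conservative approximate robust counterpart in the sense of [21] gives an α-conservative algorithm.

The first step is common to both models. For $\zeta=(v,s,u)\in\mathbb R^m\times\mathbb R\times\mathbb R^n$ let $z=(sx+\epsilon u,s)$, and define

$$J(\zeta)=s^2-\|u\|^2,\qquad P_t(\zeta)=\tfrac t2(\|v\|^2+s^2)-v^{\mathrm T}Mz,\qquad \Psi(\zeta)=\max_{\Delta}v^{\mathrm T}\Delta z,$$

where $\Delta$ ranges over the unscaled uncertainty set. In the two models,

$$\Psi=\sum_{i,j}R_{ij}|v_i||z_j|\qquad\text{and}\qquad \Psi=\sum_i\gamma_i|v_i|\,\|sx+\epsilon u\|. \tag{2}$$

Let $\mathscr C=\{\zeta:J(\zeta)=0\}$. The number $F_\rho(x)$ is the maximum of $v^{\mathrm T}Mz+\rho\Psi$ over $\|v\|=\|u\|=s=1$. By homogeneity,

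$$P_t-\rho\Psi\ge\tfrac12\,(t-F_\rho(x))(\|v\|^2+s^2)\quad\text{on }\mathscr C, \tag{3}$$

and $F_\rho(x)\le t$ if and only if $\rho\Psi\le P_t$ on $\mathscr C$.

We use the S-lemma in the following form [22]: if $J$ is indefinite and a quadratic form $B$ is nonnegative on $\{J=0\}$, then $B+\mu J\succeq0$ for some real $\mu$.

### 2.1. A fixed multiplier

For given perturbed data $(\tilde A,\tilde b)$, the S-lemma shows that the worst-case residual is at most $t$ if and only if some $\mu$ satisfies

$$\begin{bmatrix}tI&\tilde Ax-\tilde b&\epsilon\tilde A\\(\tilde Ax-\tilde b)^{\mathrm T}&t-\mu&0\\ \epsilon\tilde A^{\mathrm T}&0&\mu I\end{bmatrix}\succeq0. \tag{4}$$

The programs of [21] require one $\mu$ to serve all $(\tilde A,\tilde b)$. This restriction is costly.

**Proposition 1.** *Let $k$ be a positive integer, $m=k^2+1$ and $n=1$. Take either $R_{ij}=1$ or $\gamma_i=1$ throughout. There are $A,b,\epsilon,\rho$ such that every $(x,t,\mu)$ satisfying (4) for all perturbations in $\rho\mathscr U$ has $t>\mathrm{OPT}_{k\rho/4}$.*

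**Proof.** Let $e=(1,0,\dots,0)^{\mathrm T}$, $f=(0,1,\dots,1)^{\mathrm T}/k$, $A=(e+f)/2$, $\epsilon=k$ and $b=\epsilon f$. Inequality (4) for the nominal data gives $t(t-\mu)\ge\|Ax-b\|^2\ge\epsilon^2/2$. For $\tilde A=A+\rho\mathbf 1$ it gives $t\mu\ge\epsilon^2(\frac12+\rho(k+1))$. Hence

$$t^2\ge\epsilon^2(1+(k+1)\rho).$$

Now take $x=\epsilon$. The extreme implemented values are $2\epsilon$ and $0$, with nominal residuals $\epsilon e$ and $-\epsilon f$. In either model,

$$F_\sigma(\epsilon)^2\le\epsilon^2\bigl(1+(4+2/k)\sigma\bigr)+O(\sigma^2)\qquad(\sigma\to0).$$

Take $\sigma=k\rho/4$ and $\rho$ small. □

Thus the factor $\pi/2$ in [21, Theorem 4] is a guarantee relative to the fixed-multiplier problem, and it does not hold relative to (1) with nonzero nominal data. The level of the row-wise program [21, Proposition 3], left open there, is also unbounded.

### 2.2. Two inequalities for noncentral Gaussian variables

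For centered jointly Gaussian variables one has the classical inequality

$$\mathbb E|XY|\ge\tfrac2\pi\|X\|_{L^2}\|Y\|_{L^2}, \tag{5}$$

which underlies the constant $\pi/2$ in [7]. We need its analogue for arbitrary means.

**Lemma 1.** *Let $X,Y$ be jointly Gaussian, with arbitrary means and possibly degenerate. Then*

(a) $\mathbb E|X|\ge\sqrt{2/\pi}\,\|X\|_{L^2}$;

(b) $\mathbb E|XY|\ge\kappa_*^{-1}\|X\|_{L^2}\|Y\|_{L^2}$, *with equality for $X=g+a_*$ and $Y=g-a_*$.*

**Proof.** (a) Let $X=a+\sigma g$ with $\sigma>0$. The function $\psi(r)=\mathbb E|\sqrt r+\sigma g|$ has the decreasing derivative $(2\Phi(\sqrt r/\sigma)-1)/(2\sqrt r)$, so it is concave. With $g'$ an independent copy of $g$,

$$\mathbb E|X|=\psi(a^2)\ge\mathbb E\psi(a^2g'^2)=\mathbb E|ag'+\sigma g|=\sqrt{2/\pi}\,\|X\|_{L^2}.$$

(b) Put $c=1/\kappa_*$. We first show that

$$\mathbb E|b_0+b_1g+b_2g^2|\ge c\sqrt{(b_2-b_0)^2+2b_1^2}. \tag{6}$$

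Let $\mathscr K$ be the set of pairs $(p,q)$ for which some $\sigma:\mathbb R\to[-1,1]$ satisfies

$$-\mathbb E\sigma(g)=\mathbb Eg^2\sigma(g)=p,\qquad \mathbb Eg\sigma(g)=q.$$

This set is convex and symmetric in each coordinate. The left side of (6) is at least $(b_2-b_0)p+b_1q$ for every $(p,q)\in\mathscr K$. It therefore suffices to show that $\mathscr K$ contains the ellipse $p^2+q^2/2\le c^2$.

The function $H(a)=2\Phi(a)-a\varphi(a)$ increases from 1 to 2 on $[0,\infty)$, with $H'=(1+a^2)\varphi$. Since $H(1)<3/2$, we have $a_*>1$. Starting from $a_1=a_2=a_*$, move $a_1$ and $a_2$ according to

$$\dot a_1=1/H'(a_1),\qquad \dot a_2=-1/H'(a_2),$$

so that $H(a_1)+H(a_2)=3$. Let $\sigma=-1$ on $[-a_1,a_2]$ and $\sigma=1$ elsewhere. This gives the points

$$p=2\Phi(a_1)+2\Phi(a_2)-3=a_1\varphi(a_1)+a_2\varphi(a_2),\qquad q=2\varphi(a_2)-2\varphi(a_1)$$

of $\mathscr K$. They form a curve in the first quadrant from $(c,0)$ to $(0,\sqrt{2/\pi})$. The last point belongs to $\mathscr K$ as well, with $\sigma=\operatorname{sign}$. We claim that $p^2+q^2/2$ does not decrease along the curve, which proves (6).

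Put $D=(1+a_1^2)(1+a_2^2)$. The derivative of $\log D$ is $2k(a_1)-2k(a_2)$, where $k(a)=a/((1+a^2)^2\varphi(a))$. Since

$$k'/k=(1-a^2)^2/(a+a^3)\ge0,$$

we get $D\ge(1+a_*^2)^2>4$. Next,

$$\dot p=-2(a_1+a_2)(a_1-a_2)/D,\qquad \dot q=2(a_1+a_2)(1+a_1a_2)/D.$$

So the derivative of $p^2+q^2/2$ has the sign of $q(1+a_1a_2)-2p(a_1-a_2)$. With $a_1=r+d$, $a_2=r-d$ and $d>0$, this is a positive multiple of

$$1+r^2+d^2-2rd\coth(rd).$$

It is positive because $y^2\coth^2y\le1+y^2$ and $(1+r^2+d^2)^2-4r^2d^2=D>4$.

We now deduce (b), which is trivial if $X,Y$ are linearly dependent. Otherwise their span contains a standard normal variable $g$. Complete it to an orthonormal basis $(Z,g)$ of the span. Then $Z$ is Gaussian and independent of $g$. Write $X=x_0Z+x_1g$ and $Y=y_0Z+y_1g$. The variable $g'=\operatorname{sign}(Z)g$ is standard normal and independent of $Z$, and

$$XY=x_0y_0Z^2+(x_0y_1+x_1y_0)|Z|g'+x_1y_1g'^2 .$$

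Apply Jensen's inequality in $Z$ and then (6). Since $2(\mathbb E|Z|)^2>1$ by (a),

$$\mathbb E|XY|\ge c\sqrt{(x_1y_1-x_0y_0)^2+(x_0y_1+x_1y_0)^2}=c\|X\|_{L^2}\|Y\|_{L^2}.$$

Finally, the initial point of the curve corresponds to $\sigma=\operatorname{sign}(g^2-a_*^2)$. This gives $\mathbb E|g^2-a_*^2|=c(1+a_*^2)$. □

### 2.3. An adjustable multiplier for interval uncertainty

Following the idea of affine decision rules [5], we let the multiplier depend affinely on the perturbation. Let $B_{ij}(x)$ be the quadratic form $\zeta\mapsto v_iz_j$. Consider minimizing $t$ over $x,t,\mu$, scalars $\mu_{ij}$ and symmetric matrices $X_{ij}$, subject to

$$X_{ij}\succeq\pm\bigl(\rho R_{ij}B_{ij}(x)-\mu_{ij}J\bigr),\qquad \sum_{i,j}X_{ij}\preceq P_t+\mu J. \tag{7}$$

All matrices are affine in the variables. The $\mu_{ij}$ are the only addition to the matrix cube program of [21].

**Theorem 1.** *Let $R$ be arbitrary and $\alpha=\kappa_*+\pi/2<3.67$. If $(x,t)$ extends to a solution of (7), then $F_\rho(x)\le t$. If $F_{\alpha\rho}(x)<t$, then $(x,t)$ extends to a solution of (7).*

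**Proof.** On $\mathscr C$, (7) implies $\rho\Psi\le\sum X_{ij}\le P_t$. This proves the first assertion.

Suppose $(x,t)$ does not extend. Add $\lambda I$ to the right side of the last inequality in (7) and minimize $\lambda$. This program is strictly feasible and has a nonnegative value. Duality gives $Z\succeq0$ of trace one and matrices $-Z\preceq Z_{ij}\preceq Z$ with

$$\langle J,Z\rangle=\langle J,Z_{ij}\rangle=0,\qquad \rho\sum R_{ij}\langle B_{ij},Z_{ij}\rangle\ge\langle P_t,Z\rangle .$$

Write $Z=TT^{\mathrm T}$ with $T^{\mathrm T}JT$ diagonal. For every real $\nu$,

$$\langle B_{ij},Z_{ij}\rangle\le\|T^{\mathrm T}(B_{ij}-\nu J)T\|_* .$$

We construct a random $\zeta\in\mathscr C$ with $\mathbb E\zeta\zeta^{\mathrm T}=Z$ such that $\alpha\,\mathbb E|B_{ij}(\zeta)|$ dominates the right side for some $\nu=\nu_{ij}$. It follows that $\alpha\rho\,\mathbb E\Psi\ge\mathbb EP_t$, and (3) gives $F_{\alpha\rho}(x)\ge t$.

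If $T^{\mathrm T}JT=0$, take $\zeta=Tg$ and use (5). Otherwise $T^{\mathrm T}JT$ has trace zero and exactly one positive eigenvalue. We may then take it to be a positive multiple of $\tilde J=\operatorname{diag}(1,-c_1,\dots,-c_r)$, with $c_l\ge0$ and $\sum c_l=1$. Put $N(g)=(\sum c_lg_l^2)^{1/2}$ and $\zeta=T(\sigma N(g),g)$, where $\sigma$ is an independent random sign.

In these coordinates $B_{ij}$ is a product of two linear forms with coefficient vectors $(p_0,p)$ and $(q_0,q)$. Let

$$d=p_0q+q_0p,\qquad S=\tfrac12(pq^{\mathrm T}+qp^{\mathrm T})+p_0q_0\operatorname{diag}(c_l).$$

Then

$$\|T^{\mathrm T}B_{ij}T-p_0q_0\tilde J\|_*\le\|S\|_*+\|d\|,\qquad B_{ij}(\zeta)=S(g)+\sigma N(g)\,d^{\mathrm T}g .$$

By the symmetry of $\sigma$, $\mathbb E|B_{ij}(\zeta)|$ is at least both $\mathbb E|S(g)|$ and $\mathbb EN(g)|d^{\mathrm T}g|$. The latter is at least $\frac2\pi\|d\|$, by (5) and $N(g)\ge\sum c_l|g_l|$.

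One of $\pm S$ has at most one negative eigenvalue. Call it $-\lambda$, with $\lambda=0$ if there is none, and let $\lambda'$ be the sum of the positive eigenvalues. Jensen's inequality and Lemma 1(b) give

$$\mathbb E|S(g)|\ge\mathbb E|\lambda'-\lambda g_1^2|\ge(\lambda'+\lambda)/\kappa_*=\|S\|_*/\kappa_* .$$

Hence $\|S\|_*+\|d\|\le\alpha\,\mathbb E|B_{ij}(\zeta)|$. □

### 2.4. Approaching the optimal level

Let $\kappa$ be the constant of the model under consideration, as given in the table. For $t>F_0(x)$, the form $P_t$ is positive on $\mathscr C\setminus\{0\}$ by (3). Put

$$\Gamma=\max_{\zeta\in\mathscr C\setminus\{0\}}\Psi(\zeta)/P_t(\zeta),$$

so that $F_\rho(x)\le t$ if and only if $\rho\Gamma\le1$.

The idea is to parametrize $\mathscr C$ and apply Gaussian rounding, as in [20], to a relaxation whose solution has a small covariance. Guessing a low-dimensional projection of an optimal solution is a familiar device; compare [14] and the reweighting in [3]. Here the errors must stay small relative to $\Gamma$, however close $t$ is to $F_0(x)$.

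**Proposition 2.** *Fix $\alpha>\kappa$. Given $x$, $\tau>0$ and $t\ge F_0(x)+\tau$, one can compute in polynomial time, to any polynomial number of digits, a nonzero $\zeta\in\mathscr C$ with $\Psi(\zeta)\ge\Gamma P_t(\zeta)/\alpha$.*

**Proof.** We may assume $\Gamma>0$. By (2), $\Psi=\sum_k\|G_k\zeta\|\|G_k'\zeta\|$ for suitable matrices $G_k,G_k'$. In the interval model these are row vectors.

*Step 1: a normal form.* By (3) and the S-lemma, $P_t+\mu J\succeq(\tau/4)I$ for some $\mu$. Let $P=P_t+\mu J$, where $\mu$ is now the midpoint of the interval on which this matrix is positive definite. Then $P\succeq(\tau/8)I$ by concavity of the smallest eigenvalue, and $P=P_t$ on $\mathscr C$.

The extreme eigenvalues of $J$ relative to $P$ have equal magnitude, and only one eigenvalue is positive. After a linear change of variables and a rescaling of $J$, we therefore have $\zeta=(\xi,\eta,w)$ and

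$$P=\xi^2+\eta^2+\|w\|^2,\qquad J=2\xi\eta-2\beta Q(w),$$

where $Q\succeq0$, $\|Q\|=1$ and $0\le\beta\le\frac12$. Norms refer to these coordinates from now on. The cone $\mathscr C$ contains the points

$$\zeta(w)=(1,\beta Q(w),w).$$

*Step 2: bounds proportional to $\Gamma$.* Let $B$ be one of the forms $v^{\mathrm T}\Delta z$ whose maximum is $\Psi$. Since $|B|\le\Gamma P$ on $\mathscr C$, there are $\mu_1,\mu_2$ with

$$\Gamma I-B+\mu_1J\succeq0,\qquad \Gamma I+B+\mu_2J\succeq0 .$$

Adding these, and using that $J$ has eigenvalues $\pm1$, gives $|\mu_1+\mu_2|\le2\Gamma$. So $\tilde B=B-\mu_1J$ has norm at most $3\Gamma$. Consequently

$$|\Psi(\zeta)-\Psi(\zeta')|\le3\Gamma\|\zeta-\zeta'\|\|\zeta+\zeta'\|\qquad(\zeta,\zeta'\in\mathscr C). \tag{8}$$

We also need a bound off the cone. Let $e$ be a unit vector with $Q(e)=1$. The map $r\mapsto G_k\zeta(re)$ is a quadratic polynomial with linear coefficient $G_k(0,0,e)$. By interpolation, the inequality $\|G_k(0,0,e)\|\le C\|G_k\zeta(re)\|$ fails for at most two of the five nodes $r=0,\pm1,\pm2$. The same holds for $G_k'$, so some node satisfies both inequalities. Summing over $k$,

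$$\Psi(0,0,e)\le C\sum_r\Psi(\zeta(re))\le C\Gamma .$$

Since $B(0,0,e)=\tilde B(0,0,e)-2\beta\mu_1$, it follows that $\beta|\mu_1|\le C\Gamma$.

Define $\hat\Psi(\xi,q,w)=\Psi(\xi,\beta q,w)$. This is the maximum of the forms $\tilde B(\xi,\beta q,w)+2\beta\mu_1(\xi q-Q(w))$, each of norm at most $C\Gamma$. Hence, for all $\omega,\omega'$,

$$\hat\Psi(\omega)\le C\Gamma\|\omega\|^2,\qquad|\hat\Psi(\omega)-\hat\Psi(\omega')|\le C\Gamma\|\omega-\omega'\|\|\omega+\omega'\| . \tag{9}$$

*Step 3: a bounded target.* Fix a small $\delta>0$, and let $(\xi,\eta,w)$ be a unit vector attaining $\Gamma$. As $\xi\eta\ge0$, we may assume $\xi,\eta\ge0$. The algorithm is also run with $\xi$ and $\eta$ interchanged, so we may assume $\xi\ge\eta$.

If $\xi<\delta$, replace the vector by $(\delta,\xi\eta/\delta,w)\in\mathscr C$, which is within $2\delta$ of it. Now divide by the first coordinate. By (8) we obtain $w^*$ with

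$$\|w^*\|\le1/\delta,\qquad\Psi(\zeta(w^*))\ge(1-C\delta)\,\Gamma P(\zeta(w^*)). \tag{10}$$

*Step 4: a relaxed solution with small covariance.* Fix a small $\theta\in(0,1)$. The constants in $O(\cdot)$ below depend only on $\delta$. To *guess* a quantity means to try every point of a net for its possible values.

Guess $q$ and $r$ within $\theta$ of $Q(w^*)$ and $\|w^*\|^2$. Call a random vector $w$ *admissible* if

$$|\mathbb EQ(w)-q|\le2\theta,\qquad \mathbb E\|w\|^2\le r+2\theta .$$

Then $\mathbb E\|w\|^2\le L:=\delta^{-2}+3$. Put

$$\Lambda(w)=\sum_k\|G_k(1,\beta q,w)\|_{L^2}\,\|G_k'(1,\beta q,w)\|_{L^2}.$$

Each term is the geometric mean of two linear functions of the moment matrix $\mathbb E(1,w)(1,w)^{\mathrm T}$. So $\Lambda$ is concave in that matrix, and maximizing it under linear moment constraints is an SDP.

Let $K=\lceil L/\theta^2\rceil$. Starting from $\Pi_0=0$, construct increasing orthogonal projections as follows, for $j=0,\dots,K^2-1$.

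1. Guess $y_j$ in the range of $\Pi_j$ with $\|y_j-\Pi_jw^*\|\le\theta$.
2. Let $w_j$ maximize $\Lambda$ among admissible $w$ with $\mathbb E\|\Pi_jw-y_j\|^2\le4\theta^2$.
3. Put $X_j=(I-\Pi_j)\mathbb E[w_jw_j^{\mathrm T}](I-\Pi_j)$. Obtain $\Pi_{j+1}$ by adding to $\Pi_j$ the spectral projection of $X_j$ for the eigenvalues above $\theta^2$.

The rank grows by at most $K$ each time, so the total number of guesses depends only on $\delta$ and $\theta$. The constant vector $w^*$ is always feasible, so $\Lambda(w_j)\ge\hat\Psi(1,q,w^*)$. Moreover,

$$X_j\preceq\theta^2I+L(\Pi_{j+1}-\Pi_j). \tag{11}$$

By orthogonality, some $i\in\{0,K,\dots,K^2-K\}$ satisfies $\|(\Pi_{i+K}-\Pi_i)w^*\|^2\le L/K\le\theta^2$. Guess $i$, and let $\bar w$ be the equal mixture of $w_i,\dots,w_{i+K-1}$. It is admissible, and by concavity, (9) and (10),

$$\Lambda(\bar w)\ge\Psi(\zeta(w^*))-O(\theta\Gamma). \tag{12}$$

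For $i\le j<i+K$ write

$$w_j-\Pi_iw^*=(\Pi_jw_j-y_j)+(y_j-\Pi_jw^*)+(\Pi_j-\Pi_i)w^*+(I-\Pi_j)w_j .$$

By (11), the average of these $K$ matrices $X_j$ is at most $2\theta^2I$. Therefore

$$\operatorname{Cov}(\bar w)\preceq4(4+1+1+2)\theta^2I=32\theta^2I .$$

*Step 5: rounding.* Let $w$ be Gaussian with the same first two moments as $\bar w$. Then $\operatorname{Var}Q(w)\le4L\|\operatorname{Cov}(w)\|$, so $\mathbb E(Q(w)-q)^2=O(\theta^2)$. Using (9) and the Cauchy–Schwarz inequality,

$$\mathbb EP(\zeta(w))\le P(\zeta(w^*))+O(\theta),\qquad \mathbb E\Psi(\zeta(w))\ge\mathbb E\hat\Psi(1,q,w)-O(\theta\Gamma). \tag{13}$$

We claim that

$$\mathbb E\hat\Psi(1,q,w)\ge\Lambda(w)/\kappa-O(\theta\Gamma). \tag{14}$$

For arbitrary interval radii this is Lemma 1(b), applied term by term.

In the other two cases $\hat\Psi=N_1N_2$ is a product of seminorms, and $\Lambda=\Lambda_1\Lambda_2$ factors accordingly. Let $N_l$ attain its maximum $M_l$ on the unit ball at $\omega_l$. At one of the points $\omega_1\pm\omega_2/2$ we have both $N_1\ge M_1/2$ and $N_2\ge M_2/2$. Thus $M_1M_2\le C\Gamma$ by (9).

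Evaluate $N_l$ at $(1,q,w)$. The Gaussian Poincaré inequality gives $\operatorname{Var}N_l\le32\theta^2M_l^2$, so

$$\mathbb EN_1N_2\ge\mathbb EN_1\,\mathbb EN_2-O(\theta^2\Gamma).$$

For a factor that is a sum of absolute values, Lemma 1(a) gives $\mathbb EN_l\ge\sqrt{2/\pi}\,\Lambda_l$. For a Euclidean factor, $\mathbb EN_l\ge\Lambda_l-6\theta M_l$. As $\mathbb EN_l=O(M_l)$, this proves (14). There are two factors of the first kind for rank-one radii, and one in the row-wise model.

Since $P(\zeta(w^*))\ge1$, inequalities (10) and (12)–(14) yield

$$\frac{\mathbb E\Psi(\zeta(w))}{\mathbb EP(\zeta(w))}\ge\Bigl(\frac{1-C\delta}{\kappa}-O(\theta)\Bigr)\Gamma .$$

Choosing $\delta$ and then $\theta$ small makes the right side exceed $\Gamma/\alpha$. Some realization of $w$ does at least as well.

*Step 6: a deterministic implementation.* Replace each standard normal coordinate that generates $w$ by a normalized sum of $\ell^2$ random signs. Take all the signs to be $\ell$-wise independent, where $\ell\ge4$ is a constant. The sample space has polynomial size [1]. The first two moments are unchanged and $\operatorname{Var}Q(w)$ does not increase, so (13) persists.

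Let $X,Y$ be affine functions of $w$ with $L^2$ norms at most one. As $\ell\to\infty$, each mixed moment of $(X,Y)$ approaches its Gaussian value, uniformly in $X,Y$ and the dimension. The means and covariances range over a compact set. By the method of moments and uniform integrability, $\mathbb E|XY|$ therefore also approaches its Gaussian value uniformly. Euclidean factors are covered by the identity $\|y\|=\sqrt{\pi/2}\,\mathbb E|g^{\mathrm T}y|$. For large $\ell$, the left side of (14) thus changes by at most $\theta\Lambda(w)$, which is harmless. We return the best point over all guesses and all samples.

Finally, finite precision suffices. Since $P\succeq(\tau/8)I$, the change of variables and its inverse have norms at most exponential in a polynomial of the input size and $\log(1/\tau)$. The same bound holds for $1/\Gamma$, and for $1/\beta$ if $\beta\ne0$. The normal form comes from the spectral decomposition of a rational pencil, which can be approximated in polynomial time. The SDPs are bounded and, for correct guesses, strictly feasible: add a little isotropic noise to $w^*$. Errors of $\theta\Gamma$ in their values and of $\theta^2I$ in (11) affect only the constants above. □

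Proposition 2 provides the cuts needed to minimize over $x$.

**Theorem 2.** *Let $\kappa=\sqrt{\pi/2}$ for row-wise uncertainty, $\kappa=\pi/2$ for interval uncertainty with $R$ of rank one, and $\kappa=\kappa_*$ for arbitrary $R$. For every fixed $\alpha>\kappa$, problem (1) has a deterministic polynomial α-conservative algorithm.*

**Proof.** We may assume $\alpha$ is rational. Fix $x$. For $\|v\|,\|u\|\le1$ and $s=1$, call $v^{\mathrm T}Mz+\alpha\rho\Psi$ the *value* of the pair $(v,u)$. Solving a trust region problem gives $t_0\in[F_0(x)+\tau,F_0(x)+2\tau]$ and a pair of value at least $t_0-3\tau$.

For $t\ge t_0$ apply Proposition 2. If $F_\rho(x)>t$, then $\rho\Gamma>1$, and the returned point satisfies $\alpha\rho\Psi(\zeta)>P_t(\zeta)>0$. Hence $v\ne0$ and $s\ne0$, and we may assume $s>0$. Since $\frac12(\|v\|^2+s^2)\ge\|v\|s$, the pair $(v/\|v\|,u/s)$ has value above $t$.

So we either find a rational pair of value at least $t-\tau$, or conclude that $F_\rho(x)\le t$. Bisection gives a number $t(x)\ge F_\rho(x)$ and a pair of value at least $t(x)-O(\tau)$. Choose a rational $\Delta$ that nearly attains $\Psi$ for this pair. The affine function

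$$\lambda_x(x')=v^{\mathrm T}(M+\alpha\rho\Delta)(x'+\epsilon u,1)$$

satisfies $\lambda_x\le F_{\alpha\rho}$ everywhere, and $\lambda_x(x)\ge t(x)-O(\tau)$.

Run the ellipsoid method [15] with the cuts $\lambda_x(x')\le\lambda_x(x)$. Since $A$ has full column rank, the minimizer of $F_{\alpha\rho}$ lies in a known ball of exponential radius. The $\tau$-optimal points contain a ball of inverse exponential radius. After polynomially many steps, either some $\lambda_x$ is constant or some $\tau$-optimal $x'$ has been cut off. In both cases,

$$t(x)-O(\tau)\le\lambda_x(x)\le\lambda_x(x')\le\mathrm{OPT}_{\alpha\rho}+\tau .$$

Return the query point with the least $t(x)$, after rescaling $\tau$. □

## 3. Limits on polynomial-time methods

In this section $|y|_p=(N^{-1}\sum_i|y_i|^p)^{1/p}$, for vectors of length $N$ or $2N$. Products of vectors are taken entrywise. We use ETH in the form that 3-SAT with $\ell$ clauses cannot be decided in time $2^{o(\ell)}$ [17].

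### 3.1. Hard subspaces

The first result we cite is due to Bhattiprolu et al. [9, Theorem 3.1 and Eq. (6)], and builds on Briët, Regev and Saket [11].

**Theorem 3.** *For every fixed $\delta>0$, it is NP-hard to distinguish the following cases for a rational orthogonal projection $\Pi$ on $\mathbb R^N$:*

- *(yes) its range contains a vector with all entries $\pm1$;*
- *(no) every $X$ in its range satisfies $|X|_1\le(\sqrt{2/\pi}+\delta)|X|_2$.*

The second is due to Harrow and Montanaro [16, Lemma 7 and Section 4].

**Theorem 4.** *Fix $\delta_0>0$. From a 3-SAT formula with $\ell$ clauses one can compute, in time $\exp(\sqrt\ell\,\log^{O(1)}\ell)$ and to any polynomial number of digits, a Hermitian matrix $0\preceq S\preceq I$ on $\mathbb C^d\otimes\mathbb C^d$ with the following property. The maximum of $\langle T,ST\rangle$ over unit product vectors $T$ is 1 if the formula is satisfiable, and at most $\delta_0$ otherwise.*

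Product states were connected with fourth moments in [2]. We use that connection to separate subspaces containing a nearly sparse vector from subspaces in which every vector is nearly Gaussian.

**Lemma 2.** *Fix $a,\delta>0$. From a 3-SAT formula with $\ell$ clauses one can compute, in time $\exp(\sqrt\ell\,\log^{O(1)}\ell)$, a rational orthogonal projection $\Pi$ with $\Pi\mathbf 1=0$ such that:*

- *(yes) if the formula is satisfiable, some $X$ in the range has $|X|_2=1$ and $|X|_1\le\delta$;*
- *(no) otherwise, every $X$ in the range with $|X|_2=1$ has $|X^2-a^2|_1\le\mathbb E|g^2-a^2|+\delta$.*

**Proof.** The constants $K$, $k$ and $\delta_0$ will be chosen in this order. Let $S_j$ be the matrix of Theorem 4 acting on factors $0$ and $j$ of $(\mathbb C^d)^{\otimes(k+1)}$, and put $D=\sum_{j=1}^k(I-S_j)$. Approximate diagonalization gives a complex subspace $V$, with a basis of rational real and imaginary parts, such that:

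- $\langle W,DW\rangle\le\delta_0$ for every unit $W\in V$;
- every unit vector in $\ker D$ is within $\delta_0$ of $V$.

Let $\chi\in\mathbb R^d$ have 6-wise independent coordinates. Each takes the value $0$ with probability $1/2$, the values $\pm1$ with probability $1/6$ each, and the values $\pm2$ with probability $1/12$ each. Such a vector exists on a uniform sample space of size $d^{O(1)}$: combine the polynomial constructions [1] in characteristics 2 and 3. Its moments up to order four are those of a standard Gaussian vector.

With independent copies $\chi_0,\dots,\chi_k$, let $Y_W$ be the contraction of $W$ with $\chi_0\otimes\dots\otimes\chi_k$. Then $\mathbb E|Y_W|^2=\|W\|^2$.

*The satisfiable case.* The kernel of $D$ contains a unit vector $\phi\otimes\psi^{\otimes k}$. For any complex unit vector $\phi$, the variable $U=|\phi^{\mathrm T}\chi|^2$ has $\mathbb EU=1$, $\mathbb EU^2\ge2$ and $\mathbb EU^3\le C$. By Cauchy–Schwarz,

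$$1\le\bigl(\mathbb E(U-1)^2\bigr)^2\le\mathbb E(\sqrt U-1)^2\;\mathbb E(\sqrt U+1)^6\le C(1-\mathbb E\sqrt U).$$

So $\mathbb E\sqrt U\le1-c$ for an absolute $c>0$. Hence some $W\in V$ has $\|W\|\ge1-\delta_0$ and

$$\mathbb E|Y_W|\le(1-c)^{k+1}+\delta_0 . \tag{15}$$

*The unsatisfiable case.* Let $W\in V$ be a unit vector. Any nontrivial bipartition of the factors separates $0$ from some $j$. Let $T$ be a unit vector that is a product across this bipartition. Its partial trace onto factors $0,j$ is a mixture of product states, so $\langle T,S_jT\rangle\le\delta_0$. Therefore

$$|\langle W,T\rangle|\le\|S_jT\|+\|(I-S_j)W\|\le2\sqrt{\delta_0}.$$

Thus every nontrivial matrix flattening of $W$ has spectral norm at most $2\sqrt{\delta_0}$.

Wick's formula expresses $\mathbb E|Y_W|^4$ as a sum of $3^{k+1}$ contractions of four copies of $W$ or $\overline W$. In each term, every factor chooses one of the three pairings of the copies. The three terms in which all factors choose alike have modulus at most one.

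In any other term, some pairing is chosen by a nonempty proper set of factors. Contracting along this set first produces two arrays. Each is a product of two flattenings, so each has Frobenius norm at most $2\sqrt{\delta_0}$. The remaining contraction pairs the entries of one array with those of the other. Hence, for $\delta_0$ small in terms of $k$,

$$\mathbb E|Y_W|^4\le3+4\cdot3^{k+1}\delta_0\le4 .$$

*The final subspace.* Let $Y$ be chosen uniformly among $\pm\sqrt2\operatorname{Re}Y_W$ and $\pm\sqrt2\operatorname{Im}Y_W$. Let $X$ be $K^{-1/2}$ times the sum of $K$ independent copies of $Y$. As $W$ ranges over $V$, the functions $X$ form a rational subspace on a uniform sample space of size $N=d^{O(1)}$. They have mean zero, and $|X|_2=\|W\|$. Let $\Pi$ be the projection onto this subspace.

In the unsatisfiable case $\mathbb EY^4\le8$ for unit $W$. Since $|X^2-a^2|_1=1+a^2-2\,\mathbb E\min(X^2,a^2)$, the Berry–Esseen theorem gives (no) once $K$ is large in terms of $a$ and $\delta$. In the satisfiable case $|X|_1\le\sqrt K\,\mathbb E|Y_W|$. Then (15) gives (yes) for large $k$ and small $\delta_0$. □

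### 3.2. Reduction to least squares

**Theorem 5.** *Let $\alpha\ge1$ be fixed. Problem (1) has no polynomial α-conservative algorithm in any of the following cases:*

1. *row-wise uncertainty and $\alpha<\sqrt{\pi/2}$, unless P = NP;*
2. *interval uncertainty with equal radii and $\alpha<\pi/2$, unless P = NP;*
3. *interval uncertainty with arbitrary radii and $\alpha<\kappa_*$, unless ETH fails.*

**Proof.** Take $\Pi$ from Theorem 3 in cases 1 and 2, and from Lemma 2 in case 3. We may assume $\Pi\ne0$. By repeating coordinates we may also assume that $N$ is a perfect square with $N\ge1/\delta$. Set

$$A=\begin{bmatrix}\Pi\\ \frac12(I-\Pi)\end{bmatrix},\qquad\epsilon=\sqrt N .$$

Then $A$ has full column rank, and the error bound reads $|\Delta x|_2\le1$. Write $X=\Pi\Delta x$ and $s^2=1-|X|_2^2$. Then

$$|\Delta x-X|_2\le s,\qquad|A\Delta x|_2^2\le1-\tfrac34s^2 .$$

We show that for all small $\rho$, with a constant $c_0\ge1$,

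$$\begin{aligned}\text{(yes)}\quad&\mathrm{OPT}_\rho^2/(c_0N)\ge1+2\rho(1-C\delta)-C\rho^2,\\ \text{(no)}\quad&\mathrm{OPT}_\rho^2/(c_0N)\le1+2\rho(1/\kappa+C\delta)+C\rho^2 .\end{aligned} \tag{16}$$

If $\alpha<\kappa$, choose small constants $\delta$, $\rho$ and $\tau$, in this order. Then $\mathrm{OPT}_{\alpha\rho}+\tau$ in the no case is below $\mathrm{OPT}_\rho$ in the yes case. An α-conservative algorithm would distinguish the two, which proves the theorem.

*Cases 1 and 2.* Take $b=0$ and $c_0=1$, with $\gamma_i=N^{-1/2}$ or $R_{ij}=1/N$. The function $F_\rho$ is convex and even, so $x=0$ is optimal. Moreover,

$$F_\rho(0)^2/N=\max_{|\Delta x|_2\le1}\bigl\{|A\Delta x|_2^2+2\rho\nu|A\Delta x|_1+2\rho^2\nu^2\bigr\},$$

where $\nu=|\Delta x|_2$ in case 1 and $\nu=|\Delta x|_1+1/N$ in case 2. A sign vector in the range of $\Pi$ gives the first line of (16). In the no case $\nu|A\Delta x|_1\le1/\kappa+C\delta+Cs$. The second line follows from

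$$C\rho s-\tfrac34s^2\le C^2\rho^2 . \tag{17}$$

*Case 3.* By Lemma 1(b), there is a rational $a\in[1,2]$ with $\mathbb E|g^2-a^2|\le(1+a^2)/\kappa_*+\delta$. Use this $a$ in Lemma 2, and put

$$c_0=1+a^2,\qquad x_0=-a\mathbf 1,\qquad b=Ax_0-(a\mathbf 1,0).$$

Let $R_{ii}=1$ for $i\le N$, and let all other radii be zero. Suppose the implemented vector is $x_0+y$. Since $\Pi y\perp\mathbf 1$, its worst-case squared residual, divided by $N$, is

$$a^2+|Ay|_2^2+2\rho\,|(\Pi y+a)(y-a)|_1+\rho^2|y-a|_2^2 . \tag{18}$$

In the no case take $x=x_0$, so that $y=\Delta x$. The vector $X$ is within $s$, in the norm $|\cdot|_2$, of a unit vector in the range of $\Pi$. Hence

$$|(\Pi y+a)(y-a)|_1\le(1+a^2)/\kappa_*+2\delta+Cs .$$

Together with (17), this gives the second line of (16).

In the yes case let $X$ be the vector provided by Lemma 2. Since $\min(X^2,a^2)\le a|X|$, we have $|X^2-a^2|_1\ge1+a^2-2a\delta$. For an arbitrary $x=x_0+d$, average (18) over $y=d\pm X$. The result is at least

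$$a^2+1+\tfrac14|d|_2^2+2\rho\bigl(1+a^2-2a\delta-C|d|_2-|d|_2^2\bigr).$$

For $\rho\le1/16$, minimizing over $|d|_2$ gives the first line of (16). □

## 4. Conclusions

We have determined, under P ≠ NP or ETH as indicated, the threshold of polynomial-time conservativeness for least squares with Euclidean implementation errors and row-wise or interval data uncertainty. For arbitrary interval radii it exceeds the matrix cube constant. The reason is that the error ball is off center, so the sharp Gaussian inequality is the noncentral one of Lemma 1.

The running time in Theorem 2 grows very rapidly as $\alpha\downarrow\kappa$, so that algorithm is of theoretical interest. Program (7) is the practical alternative for interval uncertainty, although we have not tested it numerically and do not claim that 3.67 is its exact level. We also leave open whether the levels $\kappa$ themselves are attained, and whether P ≠ NP suffices for the third lower bound.
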